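\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}

\title{Graph Matching for Correlated Erd\H{o}s-R\'enyi Graphs\\ by Comparison with Independent Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph matching is a standard way to estimate a hidden correspondence between the vertices of two graphs. For correlated Erd\H{o}s-R\'enyi graphs, Lyzinski, Fishkind, and Priebe proved that this estimate is strongly consistent above a modest level of correlation, and that under very weak correlation the expected number of alignments strictly better than the true one diverges. We give a short proof of both statements at full strength, and of their seeded counterparts. Each half is a comparison with a pair of independent graphs, and comes down to a sum of four terms. The proof uses no concentration inequality, binomial tail estimate, generating function, or cycle decomposition.
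\end{abstract}

\section{Background and Overview}

The graph matching problem asks for a bijection between the vertex sets of two graphs under which as few adjacencies as possible disagree. It arises throughout pattern recognition \citep{conte} and in the de-anonymization of networks \citep{pg}. When the two graphs describe the same objects, there is a true alignment, and one wants to know whether the optimal bijection finds it.

\citet{lfp} studied this question for correlated Erd\H{o}s-R\'enyi graphs, extending work of \citet{pg}. Their main result is Theorem~\ref{main}, which we state in Section~\ref{model} and reprove in Appendix~\ref{app}. Its first part gives strong consistency, and its second part is a partial converse. Their other result, Theorem~\ref{seeded}, is the analogue in which some of the alignment is known in advance. Their proofs condition on one of the graphs. They use a concentration inequality for functions of Bernoulli variables, a Chernoff bound, and a lower bound on binomial tails derived from Stirling's formula.

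The difficulty is that a wrong bijection links the vertex pairs into cycles, along which the disagreements are dependent. Later proofs of consistency deal with this in two main ways. One is to compute a generating function on each cycle and compare long cycles with cycles of length two \citep{ck16,ck17,wxy}. The shortest version we know is that of \citet{cmk}, written for databases: it factors a Bhattacharyya coefficient into traces of matrix powers and bounds these through singular values. The other is to three-color the cycles with classes of nearly equal size and apply an optimized Chernoff bound to each class; see \citet{oge}, and also \citet{kyg}.

Here we avoid analyzing the dependence. Counting disagreements is the likelihood ratio test between the true alignment and a wrong one, so it does at least as well as any test that sees only some of the vertex pairs. We keep a single set of pairs that is disjoint from its image, and discard all the others. On that set, the true alignment says that the graphs are correlated and the wrong alignment says that they are independent. Both are product laws, and consistency follows at once. For the converse we begin with independent graphs, where by symmetry a wrong alignment wins as often as it loses. One application of the Cauchy--Schwarz inequality carries the resulting lower bound over to weakly correlated graphs.

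Several ingredients are borrowed. That graph matching is maximum likelihood estimation was observed by \citet{ck16} and \citet{oge}. Sets disjoint from their images are the color classes of \citet{oge}, and the Bhattacharyya coefficient was applied to alignment by \citet{cmk}. Independent graphs serve as the reference model in the mutual information bounds of \citet{wxy}. The inequalities we use to compare two laws are classical in hypothesis testing \citep[Chapter~2]{tsy}, and we derive them where they are needed. Our contribution is the two reductions just described.

\section{Random Graph Setting and Main Results}

All graphs are simple, and logarithms are natural. A sequence of events holds \emph{almost always} if, with probability one, only finitely many of them fail.

\subsection{Graph Matching}

Let $G_1$ and $G_2$ be graphs on a set $V$ of $n$ vertices. For a pair $e\in\binom V2$, let $A_e$ and $B_e$ be the indicators that $e$ is an edge of $G_1$ and of $G_2$, respectively. Let $\varPi$ be the set of permutations of $V$. Each $\psi\in\varPi$ also permutes the pairs, by $\psi\{v,v'\}=\{\psi(v),\psi(v')\}$, and its number of disagreements is
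\[
\Delta(\psi):=\sum_{e\in\binom V2}|A_e-B_{\psi e}|.
\]
We write $\Psi$ for the set of minimizers of $\Delta$ over $\varPi$.

\subsection{The Correlated Erd\H{o}s-R\'enyi Model}\label{model}

Let $p\in(0,1)$, $q:=1-p$, and $\varrho\in[0,1]$. In the correlated model the vectors $(A_e,B_e)$ are independent, and each consists of two Bernoulli$(p)$ bits with correlation $\varrho$. Their common law $\mu$ is
\begin{equation}\label{mu}
\mu(1,1)=p^2+\varrho pq,\qquad \mu(0,0)=q^2+\varrho pq,\qquad \mu(0,1)=\mu(1,0)=pq-\varrho pq.
\end{equation}
We write $\nu$ for the law of two independent Bernoulli$(p)$ bits, which is the case $\varrho=0$. The latent alignment $\Phi$ is hidden by relabeling the vertices. This does not affect the statements below, so we take $\Phi$ to be the identity. Both $p$ and $\varrho$ may depend on $n$.

\begin{theorem}[\citealp{lfp}]\label{main}
Fix $\xi_1<1$ and assume $p\le\xi_1$. There are positive constants $c_1,c_2,c_3,c_4$, determined by $\xi_1$, with the following properties.
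\begin{enumerate}
\item[i)] If $\varrho\ge c_1\sqrt{\frac{\log n}{np}}$ and $p\ge c_2\frac{\log n}{n}$, then $\Psi=\{\Phi\}$ almost always.
\item[ii)] If $\varrho\le c_3\sqrt{\frac{\log n}{n}}$ and $p\ge c_4\frac{\log n}{n}$, then $\E|\{\psi\in\varPi:\Delta(\psi)<\Delta(\Phi)\}|\to\infty$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app} proves this with $c_1=\sqrt{72/(1-\xi_1)}$ and $c_2=c_3=c_4=1$.

Note that part ii counts only strict improvements on $\Phi$, so its proof must deal with ties. The later converses of \citet{lyz} and \citet{wxy} are of a different kind. They use transpositions to show that recovery fails with high probability, and there ties may be the cause of failure.

\subsection{Seeds and Restricted-focus Graph Matching}

Now split $V$ into a set $U$ of $s$ \emph{seeds}, on which $\Phi$ is known, and a set $W$ of $m$ other vertices. Let $\varPi_\phi$ consist of the permutations that fix every seed. Restricted-focus graph matching counts only the disagreements between $W$ and $U$:
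\[
\Delta_R(\psi):=\sum_{w\in W,\ u\in U}|A_{\{w,u\}}-B_{\{\psi(w),u\}}|.
\]
We write $\Psi_R$ for the set of minimizers of $\Delta_R$ over $\varPi_\phi$. The parameters are now functions of $m$.

\begin{theorem}[\citealp{lfp}]\label{seeded}
Fix $\xi_2>0$ and assume $p,\varrho\in[\xi_2,1-\xi_2]$. There are positive constants $c_5,c_6$, determined by $\xi_2$, with the following properties.
\begin{enumerate}
\item[i)] If $s\ge c_5\log m$, then $\Psi_R=\{\Phi\}$ almost always.
\item[ii)] If $1\le s\le c_6\log m$, then $\E|\{\psi\in\varPi_\phi:\Delta_R(\psi)<\Delta_R(\Phi)\}|\to\infty$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app} proves this with $c_5=24/\xi_2^4$ and $c_6=\xi_2/2$. The condition $s\ge1$ is implicit in the original statement; without seeds, $\Delta_R$ is identically zero.

\section{Discussion}

Both theorems rest on how far the law of one vertex pair is from independence. The graph structure enters only through the number of pairs that a permutation moves, which is why the seeded case needs no separate argument. Remark~\ref{gap} shows that the same proof also closes the gap between the two parts of Theorem~\ref{main}, up to a constant factor.

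Discarding vertex pairs costs a constant in the exponent, which the cycle computations retain. Thus our argument does not reach the sharp threshold for exact recovery, $n\big(\sqrt{\mu(0,0)\mu(1,1)}-\mu(0,1)\big)^2\sim\log n$, found by \citet{wxy}.

\begin{thebibliography}{99}

\bibitem[Conte et~al.(2004)]{conte}
D.~Conte, P.~Foggia, C.~Sansone, and M.~Vento. Thirty years of graph matching in pattern recognition. \emph{International Journal of Pattern Recognition and Artificial Intelligence}, 18:265--298, 2004.

\bibitem[Cullina and Kiyavash(2016)]{ck16}
D.~Cullina and N.~Kiyavash. Improved achievability and converse bounds for Erd\H{o}s-R\'enyi graph matching. In \emph{ACM SIGMETRICS}, pages 63--72, 2016. arXiv:1602.01042.

\bibitem[Cullina and Kiyavash(2017)]{ck17}
D.~Cullina and N.~Kiyavash. Exact alignment recovery for correlated Erd\H{o}s-R\'enyi graphs. arXiv:1711.06783, 2017.

\bibitem[Cullina et~al.(2018)]{cmk}
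D.~Cullina, P.~Mittal, and N.~Kiyavash. Fundamental limits of database alignment. arXiv:1805.03829, 2018.

\bibitem[Kazemi et~al.(2015)]{kyg}
E.~Kazemi, L.~Yartseva, and M.~Grossglauser. When can two unlabeled networks be aligned under partial overlap? In \emph{53rd Allerton Conference on Communication, Control, and Computing}, 2015.

\bibitem[Lyzinski(2018)]{lyz}
V.~Lyzinski. Information recovery in shuffled graphs via graph matching. \emph{IEEE Transactions on Information Theory}, 64, 2018. arXiv:1605.02315.

\bibitem[Lyzinski et~al.(2014)]{lfp}
V.~Lyzinski, D.~E. Fishkind, and C.~E. Priebe. Seeded graph matching for correlated Erd\H{o}s-R\'enyi graphs. \emph{Journal of Machine Learning Research}, 15:3513--3540, 2014. arXiv:1304.7844.

\bibitem[Onaran et~al.(2016)]{oge}
E.~Onaran, S.~Garg, and E.~Erkip. Optimal de-anonymization in random graphs with community structure. arXiv:1602.01409, 2016.

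\bibitem[Pedarsani and Grossglauser(2011)]{pg}
P.~Pedarsani and M.~Grossglauser. On the privacy of anonymized networks. In \emph{ACM SIGKDD}, pages 1235--1243, 2011.

\bibitem[Tsybakov(2009)]{tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wu et~al.(2022)]{wxy}
Y.~Wu, J.~Xu, and S.~H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Transactions on Information Theory}, 68, 2022. arXiv:2102.00082.

\end{thebibliography}

\appendix
\section{Proofs of Theorems \ref{main} and \ref{seeded}}\label{app}

Section~\ref{supp} bounds, from above and from below, the chance that one wrong alignment beats the true one. The remaining sections sum these bounds over all alignments.

\subsection{Supporting Bounds for a Single Permutation}\label{supp}

Let $I$ be a finite set. Under $\p$, let the vectors $(A_e,B_e)$, $e\in I$, be independent with law $\mu$. Fix a permutation $\sigma$ of $I$ that moves exactly $N\ge1$ elements, and put
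\[
d_\sigma:=\sum_{e\in I}|A_e-B_{\sigma e}|,\qquad d_{\id}:=\sum_{e\in I}|A_e-B_e|.
\]
Sums written without an index run over the four points of $\{0,1\}^2$.

\begin{proposition}\label{upper}
$\p(d_\sigma\le d_{\id})\le\exp(-Npq\varrho^2/12)$.
\end{proposition}

\begin{proof}
Let $F:=\{d_\sigma\le d_{\id}\}$. Let $\p_\sigma(a,b):=\prod_{e}\mu(a_e,b_{\sigma e})$ be the law that $(A,B)$ would have if $\sigma$ were the true alignment, so that $\p=\p_{\id}$. Put $\lambda_x:=\sqrt{\mu(x,x)}$ and $r:=\mu(0,1)/(\lambda_0\lambda_1)$. Then $\mu(x,y)=\lambda_x\lambda_y r^{|x-y|}$, with $0^0=1$, and so
\[
\p_\sigma(a,b)=r^{d_\sigma(a,b)}\prod_e\lambda_{a_e}\lambda_{b_e}.
\]
The product does not depend on $\sigma$, and $r\le1$ because $\mu(0,1)\le pq\le\lambda_0\lambda_1$. Hence $\p\le\p_\sigma$ at every point of $F$.

Take a maximal $S\subseteq I$ with $S\cap\sigma S=\emptyset$. Any moved element outside $S\cup\sigma S\cup\sigma^{-1}S$ could be added to $S$, so $|S|\ge N/3$. Let $X:=(A_e,B_e)_{e\in S}$. Under $\p$, its law is the product $\mu^S$. Under $\p_\sigma$, the bit $A_e$ is coupled only to $B_{\sigma e}$, and $X$ never contains both, so its law is $\nu^S$. For each value $z$ of $X$, therefore,
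\[
\p(F,\,X=z)\le\mu^S(z)\qquad\text{and}\qquad \p(F,\,X=z)\le\p_\sigma(F,\,X=z)\le\nu^S(z).
\]
Taking the geometric mean of the two bounds and summing over $z$ gives
\begin{equation}\label{hell}
\p(F)\le\Big(\sum\sqrt{\mu\nu}\Big)^{|S|}=(1-h)^{|S|}\le\exp(-hN/3),
\qquad h:=\tfrac12\sum(\sqrt\mu-\sqrt\nu)^2.
\end{equation}
The points $(0,1)$ and $(1,0)$ alone give $h\ge pq(1-\sqrt{1-\varrho})^2\ge pq\varrho^2/4$.
\end{proof}

\begin{proposition}\label{lower}
If $\varrho<1$, then $\p(d_\sigma<d_{\id})\ge(pq)^4\exp\big(-|I|\varrho^2/(1-\varrho)\big)$.
\end{proposition}

\begin{proof}
Let $F:=\{d_\sigma<d_{\id}\}$, and let $\Q:=\nu^I$, under which all the bits are independent Bernoulli$(p)$. Replacing every $(A_e,B_e)$ by $(B_{\sigma e},A_e)$ preserves $\Q$ and exchanges $d_\sigma$ with $d_{\id}$. Hence $\Q(F)=\frac12\Q(d_\sigma\ne d_{\id})$. Since $|x-y|=x+y-2xy$ for bits,
\[
d_\sigma-d_{\id}=2\sum_e A_e(B_e-B_{\sigma e}).
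\]
Fix a moved element $f$. With $\Q$-probability $2pq$ we have $B_f\ne B_{\sigma f}$. In that case, given all the other bits, at least one value of $A_f$ makes the sum nonzero, and each value has probability at least $pq$. Thus $\Q(F)\ge(pq)^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(pq)^4\le\Q(F)^2\le\p(F)\sum_{a,b}\frac{\Q(a,b)^2}{\p(a,b)}=\p(F)\Big(\sum\frac{\nu^2}{\mu}\Big)^{|I|}.
\end{equation}
By \eqref{mu}, at all four points $|\nu-\mu|=\varrho pq$ and $\mu\ge(1-\varrho)\nu$. Also $\sum1/\nu=(1/p+1/q)^2=(pq)^{-2}$. Therefore
\[
\sum\frac{\nu^2}{\mu}=1+\sum\frac{(\nu-\mu)^2}{\mu}\le1+\frac{\varrho^2}{1-\varrho}\le\exp\Big(\frac{\varrho^2}{1-\varrho}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}, Part i}\label{parti}

Take $I=\binom V2$ and let $\sigma$ be the action of $\psi$ on pairs, so that $d_\sigma=\Delta(\psi)$. A permutation $\psi\ne\Phi$ moves some number $k\ge2$ of vertices, and at most $n^k$ permutations move exactly $k$. If $v$ is moved and $v'\notin\{v,\psi(v)\}$, then the pair $\{v,v'\}$ is moved, since its image contains $\psi(v)$. Each pair arises at most twice in this way, so $N\ge k(n-2)/2\ge kn/3$ for $n\ge6$.

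With $c_1=\sqrt{72/(1-\xi_1)}$ we have $npq\varrho^2\ge72\log n$. Proposition~\ref{upper} then gives $\p(\Delta(\psi)\le\Delta(\Phi))\le n^{-2k}$, and so
\[
\p(\Psi\ne\{\Phi\})\le\sum_{k\ge2}n^k\,n^{-2k}\le\frac{2}{n^2}.
\]
This is summable in $n$, and the Borel--Cantelli lemma finishes the proof. \qed

\subsection{Proof of Theorem \ref{main}, Part ii}\label{partii}

With $c_3=c_4=1$ we have $\varrho\to0$, $\binom n2\varrho^2\le\frac12n\log n$, and $pq\ge(1-\xi_1)(\log n)/n$. We just saw that for $n\ge6$ every $\psi\ne\Phi$ moves a pair. By Proposition~\ref{lower} and $\log n!\ge n\log n-n$,
\[
\E|\{\psi\in\varPi:\Delta(\psi)<\Delta(\Phi)\}|\ \ge\ (n!-1)(pq)^4\exp\Big(-\frac{n\log n}{2(1-\varrho)}\Big)\ \ge\ n^{(1/2-o(1))n},
\]
which tends to infinity. \qed

\begin{remark}\label{gap}
The two conditions on $\varrho$ in Theorem~\ref{main} differ by a factor of order $\sqrt p$. This gap disappears if we keep the quantity $h$ of \eqref{hell} in place of its lower bound. By \eqref{hell} and Section~\ref{parti}, the conclusion of part i holds whenever $nh\ge18\log n$. In the other direction, suppose $\varrho\le\frac12$ and $pq\ge1/n$. Then $\nu\le2\mu$, so
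\[
\sum\frac{(\nu-\mu)^2}{\mu}=\sum(\sqrt\nu-\sqrt\mu)^2\big(1+\sqrt{\nu/\mu}\big)^2\le12h.
\]
By \eqref{cs} and the count above, the conclusion of part ii then holds whenever $nh\le\frac1{12}\log n$.
\end{remark}

\subsection{Proof of Theorem \ref{seeded}, Part i}

Take $I$ to be the $ms$ pairs with one end in $W$ and the other in $U$, and let $\sigma$ be the action of $\psi\in\varPi_\phi$ on them, so that $d_\sigma=\Delta_R(\psi)$. If $\psi$ moves $k$ vertices, then $N=ks$. With $c_5=24/\xi_2^4$ we have $spq\varrho^2\ge24\log m$. By Proposition~\ref{upper}, for $m\ge2$,
\[
\p(\Psi_R\ne\{\Phi\})\le\sum_{k\ge2}m^k\,m^{-2k}\le\frac2{m^2},
\]
and the Borel--Cantelli lemma applies again. \qed

\subsection{Proof of Theorem \ref{seeded}, Part ii}

Keep the same $I$. Since $s\ge1$, every $\psi\ne\Phi$ in $\varPi_\phi$ has $N\ge1$. With $c_6=\xi_2/2$ we have $|I|\varrho^2/(1-\varrho)\le ms/\xi_2\le\frac12m\log m$. By Proposition~\ref{lower},
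\[
\E|\{\psi\in\varPi_\phi:\Delta_R(\psi)<\Delta_R(\Phi)\}|\ \ge\ (m!-1)\,\xi_2^8\,m^{-m/2},
\]
which tends to infinity. \qed

\end{document}
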